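# A Briançon–Skoda Theorem with Polylogarithmic Exponent, with Applications to Rank-1 Tensor Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when low rank unfoldings force a tensor problem to have an exact rank-1 solution. The answer rests on a new containment theorem. If $I$ is an ideal of finite codimension $r$ in a complex polynomial ring, then the $c$th power of its integral closure lies in $I$ for $c=(3+o(1))\log_2^2 r$, whatever the number of variables. In the classical Briançon–Skoda theorem the exponent is the number of variables. An exponent of order $\log r$ is shown to be necessary. The theorem is then applied to nonzero complex tensors all of whose matrix unfoldings have rank at most $R$. Among any $C\log^7(2R)$ disjoint sets of modes, with $C$ an absolute constant, one has a rank-1 tensor in the column space of its unfolding. No symmetry is assumed, and the order and the dimensions are arbitrary. Consequently, a complex linear space of tensors contains a rank-1 tensor if and only if its tensor power with that many factors contains a nonzero tensor with all unfolding ranks at most $R$.

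**Key words.** higher order tensor, unfolding, rank-1 equivalence property, integral closure, Briançon–Skoda theorem, completely entangled subspace

**AMS subject classifications.** 13B22, 15A69, 14N07, 90C26

## 1. Introduction

Many tensor problems are linear except for the requirement that the unknown have rank 1. The basic feasibility problem of this kind is, for a given linear space $U\subseteq\mathbb C^{N_1\times\cdots\times N_d}$,

$$\text{find }\ \mathcal X\in U\quad\text{s.t.}\quad \operatorname{rank}_{\rm CP}(\mathcal X)=1. \tag{1.1}$$

It includes every system of homogeneous quadratic equations. It is also an instance of best rank-1 approximation: (1.1) is solvable exactly when the $(d+1)$th order tensor whose slices form an orthonormal basis of $U$ has spectral norm 1.

Such problems are often treated through unfolding matrices. Jiang, Ma, and Zhang [14] showed that one balanced unfolding decides whether an even order symmetric tensor has rank 1. Yang, Feng, Huang, and Suykens [18] showed that $\lceil\log_2d\rceil$ balanced unfoldings do so without symmetry, and used this to certify that a relaxation has solved the original problem. Related rank inequalities appear in [3, 6]. These certificates require rank exactly 1. It is natural to ask what follows if the relaxed solution only has unfoldings of rank at most $R$.

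The established answer is to increase the order. The flat extension theorem [5] and the contraction argument of Draisma and Kuttler [7] apply once a rank has stopped growing. A rank bounded by $R$ may keep growing for about $R$ steps, so this approach calls for an order proportional to $R$.

In this work it is shown that a polylogarithmic order is enough for (1.1). The main result behind this is a theorem in commutative algebra. For $r\ge1$, let $m$ be the least positive integer with $\binom{2m}{m}>r$, and put

$$c(r):=12m(m+1)=(3+o(1))\log_2^2r.$$

**Theorem 1.1.** *Let $I\subset\mathbb C[x_1,\dots,x_n]$ be an ideal of finite codimension $r$, and let $\overline I$ be its integral closure. Then*

$$\big(\overline I\big)^{c(r)}\subseteq I.$$

For $r=4^k$, the exponent cannot be replaced by $\frac12\log_2r$. The consequence for tensors is as follows.

**Theorem 1.2.** *Let $\mathcal X$ be a nonzero complex tensor all of whose matrix unfoldings have rank at most $R$, and put $\ell:=\lfloor\log_2R\rfloor+1$. Let $\mu_1,\dots,\mu_s$ be disjoint nonempty sets of modes, with $s\ge3\cdot10^6\,\ell^7$. Then for some $j$ the column space of $X_{[\mu_j;\mu_j^C]}$, viewed as a space of tensors on the modes in $\mu_j$, contains a rank-1 tensor.*

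Thus, in (1.1), one may replace $U$ by $U^{\otimes s}$ and relax rank 1 to unfolding ranks as large as $2^{\Omega(s^{1/7})}$ without changing feasibility (Corollary 4.4).

The closest earlier result to Theorem 1.1 is the theorem of Briançon and Skoda [2], which gives the exponent $n$. It was extended to regular rings by Lipman and Sathaye [15], and to singular rings by Huneke [12] and by Ma, McDonald, R.G., and Schwede [16], among others. Their exponents depend on the ring or on the number of generators. An algebra of dimension $r$ can need $r-1$ variables, so in terms of $r$ alone the exponent $n$ gives only a linear bound. We know of no earlier polylogarithmic one. The use of a blowup and of the derived category in Lemma 3.2 is in the spirit of [16]. The additional point here is that the blowup can be made in dimension $O(\log r)$, after a generic projection, and the remaining coordinates recovered by differentiation.

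Theorem 1.2 is related to the minimum rank in tensor powers of a matrix space, which is not multiplicative [4]. For a fixed matrix space $U$ without rank-1 elements, this minimum grows exponentially, by the faithfulness and superadditivity of squashed entanglement [1]. The rate obtained in that way tends to zero as $U$ approaches a rank-1 matrix. Theorem 1.2 uses all unfoldings and gives a bound that is uniform in $U$ and in the dimensions.

Section 2 fixes the notation. Theorem 1.1 is proved in section 3 and Theorem 1.2 in section 4. Section 5 contains concluding remarks.

## 2. Notations and algebraic preliminaries

All rings are commutative with identity. Tensors are complex unless stated otherwise.

**Unfoldings and contractions.** A tensor is regarded as a linear form $T$ on a product $V_1\otimes\cdots\otimes V_s$ of finite-dimensional spaces. For a mode set $S$, put $V_S:=\bigotimes_{j\in S}V_j$, with $V_\emptyset=\mathbb C$. Tensor products of elements on disjoint mode sets are written by juxtaposition. For $a\in V_S$, the *contraction* $T[a]$ is the tensor $b\mapsto T(ab)$ on the complement $S^C$. The element $a$ need not have rank 1.

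The column space of the unfolding $[S;S^C]$ is $U_T(S):=\{T[w]:w\in V_{S^C}\}$. Its dimension is denoted by $\rho_T(S)$, and its annihilator is $N_T(S):=\{a\in V_S:T[a]=0\}$. If $T'$ is a contraction of $T$ and $S$ is a set of remaining modes, then

$$U_{T'}(S)\subseteq U_T(S). \tag{2.1}$$

In particular, contraction does not increase unfolding ranks.

**Apolar ideals.** A symmetric $k$-linear form $\Lambda$ on a space $E$ is a linear form on $\operatorname{Sym}^kE$. Its *apolar ideal* $I_\Lambda$ is the homogeneous ideal of the polynomial ring $\operatorname{Sym}E$ that contains everything of degree above $k$, and whose part of degree $i\le k$ is $\{g:\Lambda(g\cdot\operatorname{Sym}^{k-i}E)=0\}$. If all unfoldings of $\Lambda$ have rank at most $R$, then $I_\Lambda$ has codimension at most $(k+1)R$.

**Integral closure.** An element $f$ is *integral* over an ideal $I$ if

$$f^N+h_1f^{N-1}+\cdots+h_N=0\quad\text{for some }N\text{ and some }h_i\in I^i. \tag{2.2}$$

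These elements form an ideal $\overline I$; see [13]. The following fact is standard.

**Lemma 2.1.** *Let $S$ be a graded complex domain generated by the finite-dimensional space $S_1\neq0$. If a subspace $Q\subseteq S_1$ has no common zero on $\operatorname{Proj}S$, then every $f\in S_1$ is integral over the ideal generated by $Q$.*

*Proof.* By the Nullstellensatz, $S_{i+1}=QS_i$ for large $i$. Hence multiplication by $f$ on a basis of $S_i$ is described by a matrix $M$ with entries in $Q$. The equation $\det(f\,\mathrm{Id}-M)=0$ has the form (2.2). ∎

**Puiseux series and precision.** For an algebraically closed field $K'$ of characteristic zero, let $O:=\bigcup_NK'[[t^{1/N}]]$, with the valuation $v$ normalized by $v(t)=1$. Every monic polynomial over $O$ splits over $O$. For a nonzero $O$-algebra $C$ in which $t$ is nilpotent, define

$$\operatorname{prec}(C):=\sup\{a\in\mathbb Q_{\ge0}:t^a\ne0\text{ in }C\},$$

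and give the zero algebra precision 0. Every element of $1+t^bC$ with $b>0$ is a unit. Therefore

$$t^a\in t^{a'}C\ \text{ and }\ a'>a\quad\Longrightarrow\quad t^a=0\text{ in }C. \tag{2.3}$$

## 3. The containment property

To show that $f\notin\overline I$, it suffices to find a point $z\in O^n$ at which $f$ has smaller valuation than every element of $I$. This section constructs such a point whenever $f^{c(r)}\notin I$. Throughout, $A:=\mathbb C[x]/I$ has dimension $r\geq 1$, and $m$ is as in section 1.

### 3.1. Choosing a generic projection

Let $a_1,\dots,a_{m-1},\xi$ be vectors of length $n$ whose entries are independent indeterminates. The first lemma is a dimension count of the kind used by Eakin and Sathaye [8].

**Lemma 3.1.** *There is a polynomial $p(Y_1,\dots,Y_{m-1},Z)$ over $\mathbb C(a,\xi)$, monic of degree $m$ in $Z$, such that*

$$p(a_1\cdot x,\dots,a_{m-1}\cdot x,\ \xi\cdot x)=0\quad\text{in }A\otimes\mathbb C(a,\xi).$$

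*Proof.* Take $m$ linear forms in $x$ with independent indeterminate coefficients. There are $\binom{2m}{m}>r$ monomials of degree at most $m$ in these forms. So the forms satisfy a nonzero relation, of total degree $k$ with $1\le k\le m$.

The top homogeneous part of this relation is nonzero at some point of $\mathbb C^m$. After an invertible complex linear change of the $m$ forms, the $k$th power of the last form therefore has a nonzero coefficient. The coefficients of the new forms are again independent and generate the same field, so they may be named $a_1,\dots,a_{m-1},\xi$. Normalize the relation and multiply it by $Z^{m-k}$. ∎

The next lemma finds an arc in the target of the projection. It uses two results of Hironaka [11], valid in characteristic zero. First, finitely many nonzero ideals on a smooth variety $X$ can be made invertible by a projective birational morphism $\pi:Y\to X$ with $Y$ smooth. Second, any such morphism satisfies $\mathbf R\pi_*\mathcal O_Y=\mathcal O_X$.

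**Lemma 3.2.** *Let $K$ be algebraically closed of characteristic zero, let $P$ be a polynomial ring in $m$ variables over $K$, and let $A'$ be a $P$-algebra of finite dimension over $K$. Suppose that $g\in P$ is nonzero in $A'$. Then there are a $K$-algebra homomorphism $\eta:P\to K[[t]]$ and an integer $L\ge1$ such that the $K[[t]]$-module $A'\otimes_PK[[t]]$ has annihilator $(t^L)$, and*

$$v(\eta(g))<(m+1)L.$$

*Proof.* Take a presentation matrix of the $P$-module $A'$. Choose $\pi:Y\to\operatorname{Spec}P$ as above, making all its nonzero ideals of minors invertible. Over a local ring of $Y$, some entry then divides all the others. Clearing its row and column leaves a smaller matrix whose ideals of minors are again principal. By induction, the matrix is locally equivalent to a diagonal one in which each entry divides the next.

Since $A'$ is a torsion module, it follows that locally

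$$A'\otimes_P\mathcal O_Y\cong\bigoplus_i\mathcal O_Y/(h_i),\qquad h_1\mid h_2\mid\cdots,\quad h_i\ne0. \tag{3.1}$$

The annihilator of this sheaf is thus $\mathcal O_Y(-D)$ for an effective divisor $D$.

Put $\mathcal F:=\mathbf L\pi^*A'$. Its cohomology sheaves are $\operatorname{Tor}^P_i(A',\mathcal O_Y)$ for $0\le i\le m$. They are modules over the sheaf of algebras $A'\otimes_P\mathcal O_Y$, so they are all killed by $\mathcal O_Y(-D)$. Hence each natural map in

$$\mathcal F\to\mathcal F(D)\to\cdots\to\mathcal F((m+1)D) \tag{3.2}$$

is zero on cohomology sheaves.

The composite (3.2) is zero in the derived category. Indeed, a map between complexes with cohomology in degrees at most $-i$ that vanishes on $\mathcal H^{-i}$ factors through the truncation $\tau_{\le-i-1}$ of its target. By induction, the composite of the first $i$ maps factors through $\tau_{\le-i}\mathcal F(iD)$, which is zero for $i=m+1$.

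Suppose that $\operatorname{div}(\pi^*g)\ge(m+1)D$. Then multiplication by $g$ on $\mathcal F$ factors through (3.2), so it is zero. The projection formula gives $\mathbf R\pi_*\mathcal F=A'$. Thus $g$ kills $A'$, a contradiction.

Consequently, some prime divisor has multiplicity $L\ge1$ in $D$ and multiplicity less than $(m+1)L$ in $\operatorname{div}(\pi^*g)$. Take a formal arc transversal to it at a general point, and let $\eta$ be its image under $\pi$. Both assertions follow, the first by pulling back (3.1). ∎

### 3.2. Recovering a point

The coordinates of a solution can be recovered by differentiating the value of a generic linear form with respect to its coefficients. This device goes back to Kronecker; see [17]. The following lemma is a version for approximate solutions. Its loss of precision is linear in the degree and independent of $n$.

**Lemma 3.3.** *Let $K$ be a field of characteristic zero. Let $B$ be a $K[[t]]$-algebra generated by $x_1,\dots,x_n$, with annihilator $(t^L)$, $L\ge1$. Form $O$ over an algebraic closure $K'$ of $K(\xi)$, and put $C:=B\otimes_{K[[t]]}O$. If $\xi\cdot x\in C$ is a root of a monic polynomial $\Pi\in O[Z]$ of degree $m$, then there is an $O$-algebra homomorphism*

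$$C\to O/t^{\gamma}O,\qquad\gamma:=\frac{L}{12m}.$$

*Proof.* Since $O$ is flat over $K[[t]]$, we have $\operatorname{prec}(C)=L$. Put $e:=L/(3m)$, and write $\Pi=\prod_{i=1}^m(Z-\zeta_i)$ with $\zeta_i\in O$.

*Step 1: selecting a cluster of roots.* Call $i$ and $i'$ equivalent if $v(\zeta_i-\zeta_{i'})\ge e$. For a class $\Gamma$ with $j$ elements, choose one of its roots $\zeta$ and put

$$H_\Gamma:=O[W]\Big/\prod_{i\in\Gamma}\Big(W-\frac{\zeta_i-\zeta}{t^e}\Big).$$

The substitutions $Z\mapsto\zeta+t^eW$ define a homomorphism from $H:=O[Z]/(\Pi)$ to $H':=\prod_\Gamma H_\Gamma$. Both are free $O$-modules. By the Chinese remainder theorem, the map becomes an isomorphism when $t$ is inverted, so it is injective.

The element $\prod_{i\notin\Gamma}(Z-\zeta_i)$ vanishes in every factor other than $H_\Gamma$. In $H_\Gamma$ it equals $t^\alpha$ times a unit, where

$$\alpha:=\sum_{i\notin\Gamma}v(\zeta-\zeta_i)\le e(m-j).$$

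Here we use that $H_\Gamma$ is finite over the local ring $O$. Moreover, the image of $H$ in $H_\Gamma$ contains $t^{e(j-1)}H_\Gamma$. These two facts, applied to every class, give $t^{em}H'\subseteq H$.

Make $C$ an $H$-algebra through $Z\mapsto\xi\cdot x$. Multiplication by $t^{em}$ is an $H$-linear map $H'\to H$. So multiplication by $t^{em}$ on $C$ factors through $C\otimes_HH'$. Hence for some class $\Gamma$ the algebra $C_1:=C\otimes_HH_\Gamma$ satisfies

$$\operatorname{prec}(C_1)\ge L-em=2em.$$

Fix this class, with its $j$, $\zeta$, and $\alpha$. Note that $\xi\cdot x-\zeta\in t^eC_1$. Let $C_2$ be the quotient of $C_1$ by the ideal of elements killed by $t^{em}$. Then

$$\operatorname{prec}(C_2)\ge em. \tag{3.3}$$

*Step 2: differentiating the equation.* The derivations $\partial/\partial\xi_l$ extend to $K'$, then coefficientwise to $O$, and then $B$-linearly to $C$. They do not decrease valuations on $O$. Define $z\in O^n$ by $z_l:=\partial\zeta/\partial\xi_l$.

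Fix $w\in\mathbb Q^n$, and put $\partial:=\sum_lw_l\,\partial/\partial\xi_l$ and $u:=w\cdot(x-z)$. Apply the ring homomorphism $\exp(\sigma\partial):C\to C[[\sigma]]$ to $\prod_i(\xi\cdot x-\zeta_i)=0$, and then map to $C_1[[\sigma]]$. This gives

$$\prod_{i=1}^m\varphi_i(\sigma)=0,\qquad\varphi_i(\sigma):=\xi\cdot x+\sigma\,w\cdot x-\sum_{k\ge0}\frac{\sigma^k}{k!}\partial^k\zeta_i.$$

For $i\notin\Gamma$, the series $\varphi_i(t^e\sigma)$ lies in $\zeta-\zeta_i+t^eC_1[[\sigma]]$. It is therefore $t^{v(\zeta-\zeta_i)}$ times a unit. It follows that

$$t^\alpha\prod_{i\in\Gamma}\varphi_i(t^e\sigma)=0.$$

Let $h$ be the coefficient of $\sigma^j$ in $\prod_{i\in\Gamma}\varphi_i(\sigma)$. Then $t^{\alpha+ej}h=0$ in $C_1$. Since $\alpha+ej\le em$, we obtain $h=0$ in $C_2$.

*Step 3: an ideal containment.* In $C_2$, put

$$\theta:=t^{e/2},\qquad\mathfrak a:=(x_1-z_1,\dots,x_n-z_n),\qquad\mathfrak b:=\mathfrak a+(\theta).$$

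For $i\in\Gamma$, the constant coefficient of $\varphi_i$ lies in $(\theta^2)$ and its linear coefficient lies in $u+(\theta^2)$.

Consider a term of $h$ that uses $n_0$ constant coefficients and $n_1$ linear coefficients. Each of its other factors contributes degree at least 2 in $\sigma$. So $n_1+2(j-n_0-n_1)\le j$, that is, $2n_0+n_1\ge j$. If $n_0\ge1$, the term lies in $\theta^{2n_0}\mathfrak b^{n_1}\subseteq\theta\mathfrak b^{j-1}$. If $n_0=0$, then $n_1=j$, and the term lies in $u^j+\theta\mathfrak b^{j-1}$.

Since $h=0$, this shows that $u^j\in\theta\mathfrak b^{j-1}$ for every $w$. In characteristic zero these powers generate $\mathfrak a^j$. Hence $\mathfrak b^j=\theta\mathfrak b^{j-1}$, and so

$$\mathfrak a^{2j}\subseteq\theta^{j+1}C_2.$$

Note that $\gamma=e/4$. If $t^\gamma\in\mathfrak a$, then $\theta^j\in\theta^{j+1}C_2$, and $\theta^j=0$ by (2.3). This contradicts (3.3), because $ej/2<em$. Thus $t^\gamma\ne0$ in $C_2/\mathfrak a$.

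The image of $C$ in $C_2/\mathfrak a$ is a quotient $O/\mathfrak c$, since each $x_l$ maps to $z_l$. The ideals of $O$ are totally ordered and $t^\gamma\notin\mathfrak c$. So $\mathfrak c\subseteq t^\gamma O$, which gives the required homomorphism. ∎

*Proof of Theorem 1.1.* Put $c:=c(r)$. By polarization, $(\overline I)^c$ is generated by the powers $f^c$ with $f\in\overline I$. It therefore suffices to show that $f^c\notin I$ implies $f\notin\overline I$.

Let $K$ be an algebraic closure of $\mathbb C(a_1,\dots,a_{m-1})$. Make $A':=A\otimes K$ an algebra over $P:=K[Y_0,\dots,Y_{m-1}]$ through $Y_0\mapsto f$ and $Y_i\mapsto a_i\cdot x$. Lemma 3.2 with $g=Y_0^c$ gives $\eta$ and $L$ with

$$v(\eta(Y_0))<\frac{(m+1)L}{c}=\frac{L}{12m}=\gamma.$$

The algebra $B:=A'\otimes_PK[[t]]$ does not involve $\xi$. By Lemma 3.1, it satisfies the hypothesis of Lemma 3.3 with

$$\Pi(Z):=p(\eta(Y_1),\dots,\eta(Y_{m-1}),Z).$$

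Let $z\in O^n$ lift the image of $x$ in $O/t^\gamma O$. Then $v(h(z))\ge\gamma$ for every $h\in I$. On the other hand, $f(z)\equiv\eta(Y_0)$ modulo $t^\gamma$, so $v(f(z))<\gamma$.

If an equation (2.2) were evaluated at $z$, its first term would have strictly smaller valuation than all the others. This is impossible, so $f\notin\overline I$. ∎

### 3.3. A logarithmic exponent is necessary

**Proposition 3.4.** *For every $k\ge1$ there is an ideal $I$ of codimension $4^k$ with $(\overline I)^k\not\subseteq I$.*

*Proof.* Take $I=(x_1^2,\dots,x_{2k}^2)$. Each $x_{2i-1}x_{2i}$ lies in $\overline I$, since its square lies in $I^2$. The product of these $k$ elements is not in $I$. ∎

## 4. Applications to rank-1 tensor problems

For symmetric tensors, Theorem 1.1 applies directly to the apolar ideal. For a general tensor, the apolar algebra is exponentially large in the order, because no mode can be used twice. This difficulty is overcome by using other modes as copies of a few selected ones.

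### 4.1. Symmetric tensors

**Proposition 4.1.** *Let $\Lambda$ be a nonzero symmetric tensor of order $k$ with all unfolding ranks at most $R$. If $q\geq1$ and $k\ge q\,c((k+1)R)$, then the column space of its $q$-mode unfolding contains a rank-1 tensor.*

*Proof.* Otherwise, the forms of degree $q$ in $I_\Lambda$ have no common projective zero. Lemma 2.1, applied to the $q$th Veronese subring, shows that every form of degree $q$ lies in $\overline{I_\Lambda}$. By Theorem 1.1, every form of degree $k$ then lies in $I_\Lambda$. So $\Lambda=0$, a contradiction. ∎

*Remark 4.1.* This homogeneous special case is also a consequence of the statement conjectured by Eisenbud, Green, and Harris [9], which gives a sharper bound. It is included to show how Theorem 1.1 is used.

### 4.2. Extracting a symmetric tensor from a general tensor

The next lemma produces common multiples by a dimension count, as in the classical derivation of the Ore condition from slow growth. It uses an observation of Flanders [10]. If $M$ has maximal rank in a complex linear space of linear maps, then every member $M'$ of the space maps $\ker M$ into $\operatorname{im}M$. Otherwise, $M+\epsilon M'$ would have larger rank for small $\epsilon\neq0$.

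**Lemma 4.2.** *Let $\ell,\kappa\ge1$ be integers. Let $T\ne0$ have order $s\ge1680\,\kappa\ell^4$ and all unfolding ranks less than $2^\ell$. Then there are*

- *a contraction $T'$ of $T$,*
- *disjoint sets $J,B_1,\dots,B_\kappa$ of modes of $T'$ with $|J|=\ell$, where the $B_i$ may be empty, and*
- *elements $q_i\in V_{B_i}$ and $f_j,y_j\in V_j$ for $j\in J$, with $f_j\ne0$,*

*such that $T'[q_1\cdots q_\kappa]\ne0$ and, for all $i$ and all $j\in J$,*

$$y_jq_i\in f_jV_{B_i},\qquad V_jq_i\subseteq f_jV_{B_i}+y_jV_{B_i}\qquad\text{modulo }N_{T'}(B_i\cup\{j\}). \tag{4.1}$$

*Proof.* Put $\delta:=1/(20\ell)$, $b_0:=20\ell^2$, and $N:=21\kappa\ell^2$. Then $s\ge4b_0N$, $N\ge\ell+\kappa b_0$, and $1/N\le\delta$.

*Step 1: choosing the contraction.* Let $T'$ be a nonzero contraction of $T$ along a set $G$ of at most $s/2$ modes, and let $0\le b\le b_0$. Denote by $h(T',b)\ge1$ the average of $\rho_{T'}(B)$ over the $b$-element sets $B$ of remaining modes. Choose $(T',b)$ to minimize

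$$\ln h(T',b)+\frac{|G|}{N}-\delta b.$$

This quantity takes finitely many values. At $(T,b_0)$ it is less than $\ell\ln2-\ell<0$. So the minimizer has $b\ge1$ and $|G|<\ell N$.

Let $\Omega$ be the mode set of $T'$, and put $h:=h(T',b)$. Then $|\Omega|\ge2b_0N$ and $|G|+N\le s/2$. By minimality, every nonzero contraction $T''$ of $T'$ along $g\le N$ further modes satisfies

$$h(T'',b-1)\ge h\exp(-\delta-g/N). \tag{4.2}$$

*Step 2: choosing $J$.* For each $j\in\Omega$, choose $f_j\in V_j$ with $T'[f_j]\ne0$. For $B\subseteq\Omega\setminus\{j\}$ with $|B|=b-1$, put

$$D(B,j):=V_{B\cup\{j\}}\big/\big(f_jV_B+N_{T'}(B\cup\{j\})\big).$$

Its dimension is $\rho_{T'}(B\cup\{j\})-\rho_{T'[f_j]}(B)$. If $j$ and then $B$ are chosen uniformly, $B\cup\{j\}$ is a uniform $b$-element set. By (4.2) with $g=1$, the average of $\dim D(B,j)$ is at most

$$h\big(1-\exp(-\delta-1/N)\big)\le2\delta h.$$

Hence there is a set $J$ of $\ell$ modes with

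$$\sum_{j\in J}\ \mathbb E_{B\subseteq\Omega\setminus\{j\}}\dim D(B,j)\le\frac h{10}. \tag{4.3}$$

For $j\in J$, each vector of $V_j$ defines a map $V_B\to D(B,j)$ by multiplication. Choose $y_j$ so that this map has maximal rank for every $B$ at once. A generic vector has this property.

*Step 3: choosing $B_i$ and $q_i$.* Suppose that $q_1,\dots,q_{i-1}$ have been found, on sets of size $b-1$, with $T'[q_1\cdots q_{i-1}]\ne0$. Contract this tensor further along $J$ to get a nonzero tensor $T''$ on a set $\Omega''$. At most $N$ modes of $\Omega$ have been removed, so (4.2) gives $h(T'',b-1)>h/3$.

For $j\in J$, a uniform $(b-1)$-element subset of $\Omega\setminus\{j\}$ lies in $\Omega''$ with probability at least $1-b_0N/|\Omega|\ge1/2$. By (4.3), the average of $\sum_{j\in J}\dim D(B,j)$ over $B\subseteq\Omega''$ is at most $h/5$. So some $B_i\subseteq\Omega''$ satisfies

$$\sum_{j\in J}\dim D(B_i,j)<\rho_{T''}(B_i).$$

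Consider the common kernel of the maps $y_j:V_{B_i}\to D(B_i,j)$, $j\in J$. It has smaller codimension than $N_{T''}(B_i)$, so it contains an element $q_i$ with $T''[q_i]\ne0$. Then $T'[q_1\cdots q_i]\ne0$, and the first relation in (4.1) holds. The second follows from the observation of Flanders. ∎

In the next lemma, $E:=\bigoplus_{j\in J}V_j$, and $V_J$ is identified with the part of $\operatorname{Sym}E$ that has degree 1 in each $V_j$.

**Lemma 4.3.** *In Lemma 4.2, take $\kappa=2(k+1)$, where $k=\ell(c+1)$ for an integer $c\geq1$. Put $f_J:=\prod_{j\in J}f_j$. Then there is a symmetric $k$-linear form $\Lambda$ on $E$, with all unfolding ranks less than $2^\ell$, such that*

$$N_T(J)\subseteq I_\Lambda\qquad\text{and}\qquad f_J^{\,c}\notin I_\Lambda.$$

*Proof.* Number the modes so that $J=\{1,\dots,\ell\}$. Write $a\equiv a'$ if $T'[a-a']=0$. This relation is preserved under multiplication by elements on other modes.

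For $0\le i\le k$, put $S_i:=B_{2i+1}\cup B_{2i+2}$ and $Q_i:=q_{2i+1}q_{2i+2}$. Let $u\in V_j$ with $j\in J$. Apply the second relation in (4.1) to $uq_{2i+1}$, and then the first to $y_jq_{2i+2}$. This shows that $uQ_i$ is congruent to an element of $f_jV_{S_i}$. Choosing these elements on a basis of each $V_j$ that contains $f_j$, we obtain linear maps $P_i:E\to V_{S_i}$ with

$$uQ_i\equiv f_jP_i(u)\quad(u\in V_j),\qquad P_i(f_j)=Q_i. \tag{4.4}$$

For $i\ne i'$ and $u\in V_j$, it follows that

$$f_jP_i(u)Q_{i'}\equiv uQ_iQ_{i'}\equiv f_jQ_iP_{i'}(u). \tag{4.5}$$

Since $T'[Q_0\cdots Q_k]\ne0$, there are $u_j^*\in V_j$ and an element $w$ on the unused modes with $T'(u_1^*\cdots u_\ell^*\,Q_0\cdots Q_k\,w)\ne0$. Define

$$\Lambda(e_1,\dots,e_k):=T'\big(f_J\,Q_0\,P_1(e_1)\cdots P_k(e_k)\,w\big).$$

To check symmetry, we may assume that each $e_i$ lies in a single $V_j$. By (4.5), an argument can be moved from its position to any position holding a factor $Q$, leaving a factor $Q$ behind. Three such moves, through position 0, exchange any two arguments. So $\Lambda$ is symmetric.

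Each unfolding of $\Lambda$ is obtained from an unfolding of $T'$ by linear maps on the rows and columns. Hence its rank is less than $2^\ell$.

For $u_j\in V_j$, (4.4) gives

$$\Lambda(u_1,\dots,u_\ell,e_{\ell+1},\dots,e_k)=T'\big(u_1\cdots u_\ell\,Q_0\cdots Q_\ell\,P_{\ell+1}(e_{\ell+1})\cdots P_k(e_k)\,w\big).$$

By linearity, $N_{T'}(J)\subseteq I_\Lambda$, and $N_T(J)\subseteq N_{T'}(J)$ by (2.1). Finally, take $u_j=u_j^*$, and let the last $\ell c$ arguments consist of $c$ copies of each $f_j$. The right-hand side is then nonzero, so $f_J^{\,c}\notin I_\Lambda$. ∎

### 4.3. The rank-R equivalence property

*Proof of Theorem 1.2.* Contract the modes outside $\mu_1\cup\cdots\cup\mu_s$ so as to leave a nonzero tensor. By (2.1), it suffices to prove the theorem for this tensor. Merge each $\mu_j$ into a single mode $j$, and call the resulting $s$th order tensor $T$.

Put $c:=672\ell^2$, $k:=\ell(c+1)$, and $\kappa:=2(k+1)$. Then $k+1\le674\ell^3$ and $1680\kappa\ell^4<3\cdot10^6\ell^7$. So Lemmas 4.2 and 4.3 apply. The codimension $r$ of $I_\Lambda$ satisfies

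$$r<674\,\ell^3\,2^\ell\le1348\cdot16^{\ell-1}<\binom{14}{7}^{\ell}\le\binom{14\ell}{7\ell}.$$

Hence $c(r)\le84\ell(7\ell+1)\le c$. Since $f_J^{\,c}\notin I_\Lambda$, Theorem 1.1 shows that $f_J$ is not integral over $I_\Lambda$. In particular, it is not integral over the ideal generated by $N_T(J)$.

The subring of $\operatorname{Sym}E$ generated by $V_J$ is the coordinate ring of the Segre variety. By Lemma 2.1, $N_T(J)$ has a common zero on that variety. In other words,

$$0\ne\bigotimes_{j\in J}z_j\in U_T(J)\qquad\text{for some }z_j\in V_j^*.$$

Contracting the other factors shows that $z_j\in U_T(\{j\})$ for each $j\in J$.

Now view $z_j$ as a tensor on the original modes in $\mu_j$. Suppose that none of the $z_j$ has rank 1. By the rank-1 equivalence property ([18, Corollary 3.5]; see [6] for arbitrary fields), each has an unfolding of rank at least 2. The Kronecker product of these matrices is an unfolding of $\bigotimes_jz_j$ of rank at least $2^\ell>R$. But this tensor is a contraction of $\mathcal X$, which contradicts (2.1). ∎

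**Corollary 4.4** (the rank-$R$ equivalence property). *Let $U\subseteq\mathbb C^{N_1\times\cdots\times N_d}$ be a linear space, let $R\ge1$, and let $s\ge3\cdot10^6(\lfloor\log_2R\rfloor+1)^7$. Regard $U^{\otimes s}$ as a space of tensors of order $ds$. The following are equivalent.*

1. *$U$ contains a rank-1 tensor.*
2. *$U^{\otimes s}$ contains a nonzero tensor of CP-rank at most $R$.*
3. *$U^{\otimes s}$ contains a nonzero tensor all of whose matrix unfoldings have rank at most $R$.*

*Proof.* The implications $1\Rightarrow2\Rightarrow3$ are immediate. For $3\Rightarrow1$, apply Theorem 1.2 with $\mu_j$ the modes of the $j$th factor. The corresponding column space is contained in $U$. ∎

*Remark 4.2.* More than $\log_2R$ factors are necessary. The space spanned by the $2\times2$ identity matrix contains no rank-1 matrix, while its $s$th power is spanned by a tensor of CP-rank $2^s$.

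*Remark 4.3.* It is enough to bound the balanced unfoldings, at the cost of replacing $R$ by $R^2$. Every set of at most half of the modes is an intersection of two balanced sets, and unfolding ranks are submultiplicative under intersection [3, Theorem 8].

*Remark 4.4.* The rank-1 tensor need not be real when $\mathcal X$ is real. The real part of $(1,\mathrm i)^{\otimes2s}$ has all unfolding ranks at most 2. Its two-mode column spaces consist of traceless symmetric $2\times2$ matrices, and every nonzero real matrix of this kind is invertible.

## 5. Conclusions and remarks

For ideals of finite codimension $r$ in complex polynomial rings, the exponent in the Briançon–Skoda containment was shown to be $O(\log^2r)$, independently of the number of variables. From this, the rank-1 equivalence property was extended to rank $R$ for complex feasibility problems: after passing to a tensor power with polylogarithmically many factors, a nonzero solution with all unfolding ranks at most $R$ guarantees an exact rank-1 solution.

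The results are existence statements. They give no efficient extraction algorithm, and they do not assert that the real nuclear norm relaxations of [14, 18] are tight. The constant in Theorem 1.2 is far too large for computation. It remains to decide whether $O(\log r)$ suffices in Theorem 1.1 and $O(\log R)$ in Theorem 1.2. We also have not proved the stronger containment with $\overline{I^c}$ in place of $(\overline I)^c$.

## References

[1] F. G. S. L. Brandão, M. Christandl, and J. Yard, *Faithful squashed entanglement*, Comm. Math. Phys., 306 (2011), pp. 805–830.

[2] J. Briançon and H. Skoda, *Sur la clôture intégrale d'un idéal de germes de fonctions holomorphes en un point de $\mathbb C^n$*, C. R. Acad. Sci. Paris Sér. A, 278 (1974), pp. 949–951.

[3] E. Carlini and J. Kleppe, *Ranks derived from multilinear maps*, J. Pure Appl. Algebra, 215 (2011), pp. 1999–2004.

[4] T. Cubitt, A. W. Harrow, D. Leung, A. Montanaro, and A. Winter, *Counterexamples to additivity of minimum output p-Rényi entropy for p close to 0*, Comm. Math. Phys., 284 (2008), pp. 281–290.

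[5] R. E. Curto and L. A. Fialkow, *Solution of the truncated complex moment problem for flat data*, Mem. Amer. Math. Soc., 119 (1996), no. 568.

[6] J. Draisma, E. Kushilevitz, and E. Weinreb, *Partition arguments in multiparty communication complexity*, Theoret. Comput. Sci., 412 (2011), pp. 2611–2622.

[7] J. Draisma and J. Kuttler, *Bounded-rank tensors are defined in bounded degree*, Duke Math. J., 163 (2014), pp. 35–63.

[8] P. Eakin and A. Sathaye, *Prestable ideals*, J. Algebra, 41 (1976), pp. 439–454.

[9] D. Eisenbud, M. Green, and J. Harris, *Higher Castelnuovo theory*, Astérisque, 218 (1993), pp. 187–202.

[10] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc., 37 (1962), pp. 10–16.

[11] H. Hironaka, *Resolution of singularities of an algebraic variety over a field of characteristic zero. I, II*, Ann. of Math., 79 (1964), pp. 109–326.

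[12] C. Huneke, *Uniform bounds in Noetherian rings*, Invent. Math., 107 (1992), pp. 203–223.

[13] C. Huneke and I. Swanson, *Integral Closure of Ideals, Rings, and Modules*, Cambridge University Press, Cambridge, 2006.

[14] B. Jiang, S. Ma, and S. Zhang, *Tensor principal component analysis via convex optimization*, Math. Program., 150 (2015), pp. 423–457.

[15] J. Lipman and A. Sathaye, *Jacobian ideals and a theorem of Briançon–Skoda*, Michigan Math. J., 28 (1981), pp. 199–222.

[16] L. Ma, P. M. McDonald, R. R.G., and K. Schwede, *The Briançon–Skoda Theorem for Pseudo-Rational and Du Bois Singularities and Uniformity in Excellent Rings*, preprint, arXiv:2510.11540, 2025.

[17] F. Rouillier, *Solving zero-dimensional systems through the rational univariate representation*, Appl. Algebra Engrg. Comm. Comput., 9 (1999), pp. 433–461.

[18] Y. Yang, Y. Feng, X. Huang, and J. A. K. Suykens, *Rank-1 tensor properties with applications to a class of tensor optimization problems*, SIAM J. Optim., 26 (2016), pp. 171–196.
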